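# PREDICTIVE CONCORDANCE AND THE OPTIMAL EXPONENT OF SURE SCREENING IN GAUSSIAN INDEX MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A screening method is judged by how many predictors it must keep to miss no active one, and a risk score is judged by its C-statistic. We find the limits of both tasks, over all procedures, in a sparse index model. The response is stochastically increasing in the index and has a smooth positive density with finite Fisher information. The $p$ predictors are Gaussian, with a sparse covariance matrix of known pattern. The $s\to\infty$ active predictors have disjoint correlation neighborhoods and a fixed profile of effect sizes, $s=p^{\theta+o(1)}$ with $\theta<1$, and $n\sim\alpha s\log p$. For all but countably many $\alpha$, a single number determines both the minimax C-statistic and the minimax exponent of the model size needed for sure screening. An exhaustive rank-based procedure approaches both limits without knowing the link. For a binary response, with $\alpha$ below the threshold for better-than-chance prediction, one gradient evaluation of the smoothed C-statistic already attains the optimal exponent. With $\alpha$ below the threshold for matching the C-statistic of the true index, no method can screen down to $n$ predictors. For independent predictors, an $O(np)$ iteration approaches the optimal exponent whenever an explicit one-dimensional criterion is strictly concave.

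*Key words and phrases:* C-statistic; index model; logarithmic Sobolev inequality; minimum model size; phase transition; sure screening.

## 1. Introduction

When a study records far more predictors than subjects, its analysis usually starts by discarding most of them. Fan and Lv (2008) asked that this step retain every active predictor with probability tending to one. This sure screening property has since been established for many utilities, including rank correlations (Li *et al.*, 2012), score statistics (Zhao and Li, 2014) and conditional utilities (Barut, Fan and Verhasselt, 2016).

Ma, Li, Lin and Li (2017) proposed to base both screening and prediction on concordance. Their screening method, C-SS, ranks the predictors by the gradient at zero of a smoothed C-statistic. They proved sure screening under a marginal signal condition, bounded the size of the screened set, and proposed iterative versions. They compared methods numerically by the *minimum model size* (MMS), the number of top-ranked predictors needed to cover the active set. Their work raises three questions. How small can the MMS be? Does a single gradient evaluation lose anything against iterative or exhaustive fitting? Is there an intrinsic relation between screening and predictive concordance?

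Sharp results are known for neighboring problems. Genovese *et al.* (2012) and Ji and Jin (2012) obtained phase diagrams for variable selection when the active predictors together explain a vanishing share of the variance. When that share does not vanish, joint fitting can gain over marginal analysis. Scarlett and Cevher (2017) bounded the sample size for exact and partial support recovery in that setting. Reeves, Xu and Zadik (2019) proved an all-or-nothing transition for estimation in linear regression, with equal coefficients, $\theta<1/2$ and a large signal-to-noise ratio. Luneau, Macris and Barbier (2020) found the limiting estimation error in generalized linear models with a known link, finitely many coefficient values and $\theta>8/9$. They conjectured the corresponding squared prediction error.

These results do not determine the optimal MMS, because screening can succeed where estimation fails completely. Lower bounds for lists also exist; Zhu (2026), for example, derives a necessary signal scale in continuous-time regression. To our knowledge, the optimal exponent of the list size has not been determined when $s\to\infty$ and the explained variance does not vanish.

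In this paper, we answer the three questions for monotone index models with sparsely correlated Gaussian predictors, under conditions (C.1)–(C.5) below. Outside a countable set of $\alpha$, the best attainable C-statistic is that of a score whose squared correlation with the true index is a certain number $q^*$. The optimal exponent of the MMS is

$$\max\Big[\theta,\ 1-\big\{\sqrt{\alpha aJ(q^*)/2}-\sqrt\theta\big\}_+^2\Big].$$

Here $a/s$ is asymptotically the smallest squared coefficient, and $J(q^*)$ is a Fisher information conditional on that score. Thus an optimal strategy is to predict as well as possible and then screen one variable at a time, conditionally on the prediction. When prediction is impossible, marginal screening is optimal among all procedures, whatever their computational cost.

The variational formula for $q^*$ extends that of Luneau *et al.* (2020). Our main contribution is the screening limit, and especially its lower bound. The key step uses a logarithmic Sobolev inequality to show that an unusually inconspicuous active predictor can be replaced by a conditioned Gaussian vector at an information cost of $o(\log p)$.

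The rest of the article proceeds as follows. Section 2 gives the lower bound and the exact exponent of C-SS. Section 3 constructs a matching procedure and finds the optimal C-statistic. Section 4 treats an iterative algorithm, Section 5 gives examples, and Section 6 concludes. All proofs are in the Supplementary Materials that follow.

## 2. Limits of Screening in the Index Model

We observe $n$ independent copies $(\mathbf X_i,Y_i)$ of $(\mathbf X,Y)\in\mathbb R^p\times\mathbb R$. Given $\mathbf X$, the response has density $f(y\mid Z)$ with respect to a $\sigma$-finite measure, where $Z=\mathbf X^T\boldsymbol\beta$. We call $f$ the link. Let $\mathcal M_0=\{k:\beta_k\ne0\}$ and $s=|\mathcal M_0|$.

A screening procedure outputs a possibly randomized ranking of the predictors. Its MMS is the position of the last member of $\mathcal M_0$. A procedure that outputs a set is covered by ranking that set first.

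### 2.1. Conditions and Notation

Limits are taken as $p\to\infty$, with $f$, $V$, $\theta$ and $\alpha$ fixed.

**(C.1)** $s\to\infty$, $\log s/\log p\to\theta\in[0,1)$, and $n/(s\log p)\to\alpha\in(0,\infty)$.

**(C.2)** $\mathbf X\sim N(0,\Sigma)$ with $\Sigma_{kk}=1$. There is a known graph on $\{1,\dots,p\}$ in which distinct nonadjacent predictors are uncorrelated. If $N(k)$ consists of $k$ and its neighbors, then $\Delta=\max_k|N(k)|=p^{o(1)}$.

**(C.3)** $\boldsymbol\beta$ belongs to the set $\mathcal B$ of $s$-sparse vectors for which the sets $N(k)$, $k\in\mathcal M_0$, are disjoint and the $j$th largest squared coefficient is
$$w_j^2=V(j/s)-V((j-1)/s).$$
The function $V$ is continuous and concave on $[0,1]$, with $V(0)=0$, $V(1)=1$ and $a=V'(1-)>0$.

**(C.4)** $f(y\mid z)$ is positive and continuously differentiable in $z$. The score $v=\partial_z\log f(Y\mid Z)$ satisfies $Ev^2<\infty$.

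**(C.5)** $\Pr(Y>y\mid Z=z)$ is nondecreasing in $z$ for every $y$. Moreover, $\rho=\mathrm{corr}\{Z,G(Y)\}>0$, where $G(y)=\Pr(Y<y)-\Pr(Y>y)$.

Condition (C.2) allows banded, block diagonal and singular $\Sigma$. We write $N(A)=\bigcup_{k\in A}N(k)$.

Under (C.3), $Z\sim N(0,1)$, and $V(t)$ is the share of its variance carried by the strongest fraction $t$ of the active predictors. Equal effect sizes give $V(t)=t$, and signs are arbitrary. The disjointness requirement is void for independent predictors with the empty graph. When $\theta<1/2$, it holds for all but a vanishing fraction of supports.

Conditions (C.4) and (C.5) cover logistic, probit and Poisson regression, as well as transformation models with normal or Student errors.

For $q\in[0,1]$, split $Z=U_q+W_q$ into independent centered normal variables with variances $q$ and $1-q$, and generate $Y$ from $Z$. With $\mathrm{MI}$ denoting mutual information, define

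$$I(q)=\mathrm{MI}(Y;U_q),\qquad J(q)=E\big[\{E(v\mid Y,U_q)\}^2\big].$$

Lemma 1 shows that $J$ is continuous and nondecreasing, and that $I'=J/2$. Put

$$\Psi(t)=\alpha I(V(t))-(1-\theta)t,\qquad \gamma(x)=1-\big\{\sqrt{\alpha ax/2}-\sqrt\theta\big\}_+^2. \tag{2.1}$$

The function $\Psi$ weighs the information in the strongest $ts$ predictors against the cost of locating them. Let $t_-$ and $t_+$ be its smallest and largest maximizers on $[0,1]$, and let $q_\pm=V(t_\pm)$.

The maximum of $\Psi$ is convex in $\alpha$, and both $I(q_-)$ and $I(q_+)$ are subgradients. Hence $t_-=t_+$ for all but countably many $\alpha$. In that case we write $q^*=q_\pm$.

### 2.2. A Lower Bound for All Screening Procedures

**Theorem 1.** *Assume (C.1)–(C.4). For every $\eta>0$ and every screening procedure, even one that knows $f$, $V$, $s$ and $\Sigma$,*
$$\min_{\boldsymbol\beta\in\mathcal B}\Pr\big\{\mathrm{MMS}\le p^{\gamma(J(q_+))-\eta}\big\}\to0 .$$

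The theorem places no restriction on computation. It also holds on average over a random placement of the active predictors, described in the proof.

Monotonicity is not needed here, but the theorem shows why it helps. If the link is even, then $J(0)=E[\{E(Z\mid Y)\}^2]=0$, so when $t_+=0$ no procedure achieves an exponent below one. Condition (C.5) guarantees $J(0)\ge\rho^2>0$.

### 2.3. The Exponent of C-SS

The C-SS method of Ma *et al.* (2017) ranks the predictors by the absolute value of

$$\widehat g_k=\frac1{n(n-1)}\sum_{i\ne j}1(Y_i>Y_j)(X_{ik}-X_{jk}).$$

With $\widehat G_i=n^{-1}\sum_j\mathrm{sgn}(Y_i-Y_j)$, this is the same as ranking by $|T_k|$, where

$$T_k=\sum_i\widehat G_iX_{ik}\Big/\Big(\sum_i\widehat G_i^2\Big)^{1/2}.$$

**Theorem 2.** *Under (C.1)–(C.5), C-SS satisfies*
$$\log\mathrm{MMS}/\log p\to\max\{\theta,\gamma(\rho^2)\}$$
*in probability, uniformly over $\mathcal B$.*

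## 3. Optimal Screening and Prediction Based on Sliced Ranks

### 3.1. A Conditional Screening Procedure

Let $H=\lceil\log\log p\rceil$ and $\mathcal Z=\{-H,\dots,H\}^p$. For numbers $x_1,\dots,x_n$ with empirical distribution function $\widehat F$, call $\lceil H\widehat F(x_i)\rceil/H$ the slice of $x_i$.

Let $y_i$ be the slice of $Y_i$. For $\mathbf z\in\mathcal Z$, let $u_i(\mathbf z)$ be the slice of $\mathbf X_i^T\mathbf z$. The pairs $(y_i,u_i(\mathbf z))$ form an $H\times H$ table, whose empirical mutual information we denote by $\widehat I(\mathbf z)$. For a fixed $\epsilon>0$, let $\widehat{\mathbf z}$ maximize

$$Q(\mathbf z)=n\widehat I(\mathbf z)-(1+\epsilon)\|\mathbf z\|_0\log(p/n) \tag{3.1}$$

over $\mathcal Z$, with ties broken in a fixed order.

Let $R_k(\mathbf z)$ be the length of the projection of the $k$th column $X_{\cdot k}$ onto the vectors that are constant on each cell of the table. That is,

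$$R_k^2(\mathbf z)=\sum_{\text{cells}}(\text{cell size})\times(\text{cell mean of }X_{\cdot k})^2 .$$

The procedure ranks $N(\mathrm{supp}\,\widehat{\mathbf z})$ first, and the other predictors by decreasing $R_k(\widehat{\mathbf z})$. It uses the graph and the ranks of the responses. It does not use $f$, $V$, $s$ or the correlations.

Criterion (3.1) is a penalized form of maximum mutual information decoding (Csiszár and Körner, 1981). The utility $R_k$ combines slicing (Li, 1991) with conditional screening (Barut *et al.*, 2016).

### 3.2. Optimality Properties

**Theorem 3.** *Assume (C.1)–(C.5). For every $\eta>0$ there is $\epsilon_0=\epsilon_0(\eta,f,V,\theta,\alpha)>0$ such that, for each fixed $\epsilon\in(0,\epsilon_0)$, the procedure of Section 3.1 satisfies*
$$\min_{\boldsymbol\beta\in\mathcal B}\Pr\big\{\mathrm{MMS}\le p^{\gamma(J(q_-))+\eta}+3\Delta s\big\}\to1 .$$

Since $\mathrm{MMS}\ge s$ always, Theorems 1 and 3 identify the minimax exponent as $\max\{\theta,\gamma(J(q^*))\}$ whenever $t_-=t_+$.

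We next interpret $q^*$. For a risk score $S$ evaluated on two new subjects, let

$$C(S)=\Pr(S_1>S_2\mid Y_1>Y_2)+\tfrac12\Pr(S_1=S_2\mid Y_1>Y_2),$$

and put $c(q)=C(U_q)$. Under (C.5), $c$ is continuous and strictly increasing, with $c(0)=1/2$. For $0<q<1$,

$$c(q)=E\big[\Phi\{(Z_1-Z_2)/h\}\mid Y_1>Y_2\big],\qquad h^2=2(1-q)/q, \tag{3.2}$$

where $\Phi$ is the standard normal distribution function. This is the normalized population version of the smoothed C-statistic of Ma *et al.* (2017), at the true coefficients and bandwidth $h$.

**Theorem 4.** *Assume (C.1)–(C.5).*

*(1) Every data-dependent score $\widehat S$, linear or not, satisfies $\limsup\min_{\boldsymbol\beta\in\mathcal B}E\,C(\widehat S)\le c(q_+)$.*

*(2) Let $\widehat S=\pm\mathbf X^T\widehat{\mathbf z}$, with the sign that gives the larger empirical concordance. For every $\eta>0$ and each sufficiently small fixed $\epsilon>0$, $\min_{\boldsymbol\beta\in\mathcal B}\Pr\{C(\widehat S)\ge c(q_-)-\eta\}\to1$.*

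When $t_-=t_+$, the minimax C-statistic is therefore $C^*=c(q^*)$, and the optimal screening exponent is

$$\max\big\{\theta,\ \gamma\big(J(c^{-1}(C^*))\big)\big\}.$$

Under (C.5), the thresholds for $C^*>1/2$ and for $C^*=c(1)$ are, respectively,

$$\alpha_0=\inf_{0<t\le1}\frac{(1-\theta)t}{I(V(t))},\qquad \alpha_1=\sup_{0\le t<1}\frac{(1-\theta)(1-t)}{I(1)-I(V(t))}.$$

**Corollary 1.** *Assume (C.1)–(C.5) and $\alpha<\alpha_0$. The optimal exponent is $\gamma(J(0))$, and ranking by the marginal utilities $R_k(\mathbf 0)$ attains it. C-SS attains it if $E(Z\mid Y)$ is proportional to $G(Y)$, which holds for every binary response. If $\gamma(J(0))<1$, this proportionality is also necessary.*

The corollary is not about a range where screening is useless. The optimal exponent is below one as soon as $\alpha aJ(0)>2\theta$, although no risk score beats chance in the minimax sense.

**Corollary 2.** *Assume (C.1)–(C.5), and let*
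$$\alpha_2=\max\Big\{\alpha_1,\ \frac{2(\sqrt\theta+\sqrt{1-\theta})^2}{aJ(1)}\Big\}.$$
*If $\alpha<\alpha_2$, there is $\delta>0$ such that every procedure has $\min_{\mathcal B}\Pr(\mathrm{MMS}\le np^\delta)\to0$. If $\alpha>\alpha_2$ and $\Delta=o(\log p)$, the procedure of Section 3.1 with small fixed $\epsilon$ has $\min_{\mathcal B}\Pr(\mathrm{MMS}<n)\to1$.*

Reduction to fewer than $n$ predictors is usually regarded as an easy preliminary to model fitting. In this model it requires, to first order, at least as many observations as matching the C-statistic of the true index.

## 4. Iterative Algorithm and Related Issues

Maximizing (3.1) requires an exhaustive search. For independent predictors, an iteration gives an inexpensive alternative.

Let $\omega_k$ be the integer nearest to $T_k(H/\log p)^{1/2}$, truncated at $\pm H$. For a set $A$, let $\mathbf z(A)$ have entries $\omega_k1(k\in A)$. Starting from $A_0=\emptyset$, put

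$$A_{l+1}=A_l\cup\big\{k:R_k^2(\mathbf z(A_l))\ge2(1+\epsilon)\log(p/n)\big\}.$$

After $L$ rounds, rank $A_L$ first and the other predictors by $R_k(\mathbf z(A_L))$. For fixed $L$, the cost is $O(np)$ arithmetic operations.

The iteration is in the spirit of Fan, Samworth and Wu (2009), and of the adaptive successive decoder of Joseph and Barron (2014). Takeuchi (2024) studies related reconstruction thresholds for message passing with a known link.

Let $\bar t=\inf\{t\in[0,1):\Psi'(t+)\le0\}$, with $\bar t=1$ if this set is empty.

**Theorem 5.** *Assume (C.1)–(C.5), with independent predictors and the empty graph. For every $\eta>0$ there are fixed $\epsilon>0$ and $L$ such that the iterative procedure satisfies*
$$\min_{\boldsymbol\beta\in\mathcal B}\Pr\big\{\mathrm{MMS}\le p^{\gamma(J(V(\bar t)))+\eta}+3s\big\}\to1 .$$

This matches Theorem 1 whenever $\bar t=t_+$, and in particular whenever $\Psi$ is strictly concave.

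## 5. Examples

**Normal transformation model.** Let $Y$ be a strictly increasing function of $Z+\sigma\varepsilon$, with $\varepsilon$ standard normal, and put $b=1/(1+\sigma^2)$. Then

$$I(q)=-\tfrac12\log(1-bq),\qquad J(q)=\frac b{1-bq},\qquad \rho^2=\frac{3b}\pi .$$

Take $b=1/2$, $\theta=0$ and equal effect sizes. The optimal exponent is $1-\alpha/4$ until $\alpha=2/\log2\approx2.885$, where it jumps to zero. Table 1 lists values of the formulas.

Table 1: Exponents of the minimum model size.

| $\alpha$ | 1 | 2 | 2.8 | 3 | 4 |
|---|---|---|---|---|---|
| Optimal | 0.750 | 0.500 | 0.300 | 0 | 0 |
| Iterative (upper bound) | 0.750 | 0.500 | 0.300 | 0.250 | 0 |
| C-SS | 0.761 | 0.523 | 0.332 | 0.284 | 0.045 |

**Unequal effect sizes.** In the same model, take $V(t)=(3t-t^2)/2$ and $b<4/9$. Then $\Psi''$ has the sign of $b(V'^2+V)-1<0$. The iterative procedure therefore approaches the optimal exponent for every $\alpha$ and $\theta$.

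**Probit model.** If $\Pr(Y=1\mid Z)=\Phi(Z)$, then $J(0)=\rho^2=1/\pi$ and $I(1)=\log2-1/2$. Take $\theta=0$ and equal effect sizes. For $\alpha<1/I(1)\approx5.18$, the minimax C-statistic is $1/2$, and C-SS attains the optimal exponent $1-\alpha/(2\pi)$. Above this value, the optimal exponent is zero.

## 6. Discussion

Under (C.1)–(C.5), the limits of screening and of concordance are set by the same variational problem. Joint modeling improves the screening exponent only to the extent that it produces a better risk score. This gives a precise justification for treating the two tasks together, as Ma *et al.* (2017) proposed.

The results concern exponents and leave factors of order $p^{o(1)}$ unresolved. They do not cover non-Gaussian predictors, pervasive correlation, or cancellation among neighboring active predictors. When $\bar t<t_-$, Theorem 5 need not match Theorem 1, and we do not know whether a polynomial-time procedure can close the gap.

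## Supplementary Materials

Statements that are uniform over $\mathcal B$ are proved along an arbitrary sequence of its elements. We write $\mathbb X$ for the design matrix, $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|_2$ for the $L^2$ norm, and $\xi^M$ for $\xi$ truncated at $\pm M$. The symbols $\mathbf Y,\mathbf Z,\mathbf U,\mathbf v$ denote vectors indexed by subjects.

We use two standard facts about the Kullback–Leibler divergence.

**(LS)** Let $\pi$ be a normal law with identity covariance, possibly conditioned on a half-space. If $P$ has a positive $C^1$ density $h$ with respect to $\pi$, then $\mathrm{KL}(P,\pi)\le\frac12E_P|\nabla\log h|^2$. This is the inequality of Gross (1975). The conditioned law inherits it because it is a 1-Lipschitz image of the normal law (Caffarelli, 2000).

**(DV)** For $P$-integrable $g$, $E_Pg-\log E_\pi e^g\le\mathrm{KL}(P,\pi)$. The supremum of the left side over bounded continuous $g$ equals the right side. This is the Donsker–Varadhan formula, and it implies that mutual information is weakly lower semicontinuous.

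Pinsker's inequality gives, for $\sigma$-fields $\mathcal G\subset\mathcal G'$,

$$\|E(\xi\mid\mathcal G')-E(\xi\mid\mathcal G)\|_2\le2\|\xi-\xi^M\|_2+M\{2\,\mathrm{MI}(\xi;\mathcal G'\mid\mathcal G)\}^{1/2}. \tag{S.1}$$

### S1. Technical Lemmas

Let $f_q(y\mid u)$ be the density of $Y$ given $U_q=u$, and let $\psi_q=E(v\mid Y,U_q)$.

**Lemma 1.** *Under (C.4), $J$ is continuous and nondecreasing, $I(0)=0$ and $I'=J/2$. If (C.5) also holds, then $J(0)\ge\rho^2$, with equality exactly when $E(Z\mid Y)\propto G(Y)$. In that setting $c$ is continuous and strictly increasing, and*
$$\{2c(q)-1\}\Pr(Y_1\ne Y_2)=E\big|E\{\mathrm{sgn}(Y_1-Y_2)\mid U_{q,1},U_{q,2}\}\big|. \tag{S.2}$$

*Proof.* Realize $(U_q)$ as a Brownian motion ending at $Z$. By the Markov property, $\psi_q=E(v\mid Y,U_r,r\le q)$. This is a square-integrable martingale, so $J$ is nondecreasing and left continuous.

For $q<q'<1$,
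$$\mathrm{MI}(v;U_{q'}\mid Y,U_q)\le\mathrm{MI}(Z,Y;U_{q'}\mid U_q)=\tfrac12\log\frac{1-q}{1-q'} .$$
Right continuity follows from (S.1).

For $q<q'\le1$, Gaussian integration by parts gives
$$E(U_{q'}-U_q\mid Y,U_q)=(q'-q)\psi_q. \tag{S.3}$$
It follows that $\partial_u\log f_{q'}(Y\mid U_{q'})=\psi_{q'}$: for $q'<1$ differentiate the Gaussian convolution and apply (S.3), and for $q'=1$ this is the definition of $v$.

By the chain rule, $I(q')$ exceeds $I(q)$ by the expected divergence of the law of $U_{q'}-U_q$ given $(Y,U_q)$ from $N(0,q'-q)$. Bound this divergence below by (DV) with linear $g$, and above by (LS). We obtain
$$(q'-q)J(q)/2\le I(q')-I(q)\le(q'-q)J(q')/2 .$$
Thus $I'=J/2$.

By (S.3), $\psi_0=E(Z\mid Y)$. The claim about $\rho$ is then the Cauchy–Schwarz inequality.

Let $\chi(z_1,z_2)=E\{\mathrm{sgn}(Y_1-Y_2)\mid Z_1=z_1,Z_2=z_2\}$. This function is antisymmetric and nondecreasing in $z_1$, so $(z_1-z_2)\chi\ge0$. It is not null, because $E\{Z_1\chi(Z_1,Z_2)\}=E\{ZG(Y)\}>0$. Formula (3.2) follows by conditioning $U_q$ on $Z$, and it gives
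$$\{2c(q)-1\}\Pr(Y_1\ne Y_2)=E\big[\chi(Z_1,Z_2)\{2\Phi((Z_1-Z_2)/h)-1\}\big].$$
The right side is continuous and strictly increasing in $q$, with the correct limits at the endpoints. Finally, the conditional expectation in (S.2) is antisymmetric and nondecreasing in $U_{q,1}$. It therefore agrees in sign with $U_{q,1}-U_{q,2}$, which proves (S.2). ∎

Call $U$ a *component* if it is a linear function of $\mathbf X$ that is independent of $Z-U$. With $q=\mathrm{Var}\,U$, put
$$\ell(U)=\sum_i\log\{f_q(Y_i\mid U_i)/f_0(Y_i)\}.$$

**Lemma 2.** *Let the link be any positive density with $I(1)<\infty$. For any deterministic family of $e^{o(n)}$ components,*
$$E\max_U\{\ell(U)-nI(\mathrm{Var}\,U)\}_+=o(n).$$

*Proof.* Put $\iota_q=\log\{f_q(Y\mid U_q)/f_0(Y)\}$ and $d=\iota_1-\iota_q$. Then $Ee^{-\iota_q}=Ee^{-d}=1$. Since $d_+\le|\iota_1|+(\iota_q)_-$, the variables $d_+$ are uniformly integrable over $q$.

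For $0<\lambda\le1$,
$$e^{-\lambda d}-1+\lambda d\le\lambda\min(d_+,\lambda d_+^2)+\lambda^2e^{-d}.$$
Hence $\log Ee^{-\lambda(d-Ed)}\le\lambda\delta(\lambda)$ for all $q$, where $\delta(\lambda)\to0$ as $\lambda\to0$.

Now write
$$\ell(U)-nI(q)=\{\ell(Z)-nI(1)\}-\sum_i(d_i-Ed_i).$$
The first term is $o(n)$ in $L^1$. By the exponential bound and Jensen's inequality, the expected maximum of the positive part of the second is at most $o(n)/\lambda+n\delta(\lambda)$. Let $n\to\infty$ and then $\lambda\to0$. ∎

### S2. Proofs of Theorem 1 and Theorem 4(1)

A greedy choice gives at least $p/\Delta^2$ predictors with disjoint neighborhoods. Sample $k_1,\dots,k_s$ from these without replacement, and set $\beta_{k_j}=w_j>0$. It suffices to prove both bounds on average over this prior.

The chosen predictors are independent. Given them, the other predictors can be simulated without knowing $\boldsymbol\beta$. Replacing $p$ by $p^{1-o(1)}$ affects neither (C.1) nor the conclusions. We may therefore assume that all predictors are independent and all positions are available.

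Let $\mathcal W$ consist of the last $\lceil s/\log s\rceil$ indices in $\{1,\dots,s\}$. Define
$$m=\min(\lfloor t_+s\rfloor,s-|\mathcal W|),\qquad U=\sum_{j\le m}w_jX_{k_j},\qquad \psi_i=E(v_i\mid Y_i,U_i),$$
and let $\mathcal F=\sigma(k_{1:m},\mathbb X,\mathbf Y)$. Note that $m/s\to t_+$.

The point $t_+$ is the only maximizer of $\Psi$ on $[t_+,1]$. Consequently, for continuous $g$ with $g(t_+)=0$,
$$\max_{t\ge t_+}\{\Psi(t)-\Psi(t_+)+\delta g(t)\}=o(\delta)\quad\text{as }\delta\downarrow0. \tag{S.4}$$

**Lemma 3.** *Let $\tilde Y$ be generated from $Z$ by a positive density whose information function satisfies $\tilde I(1)<\infty$. For a sample of size $n'\asymp n$,*
$$\mathrm{MI}(\tilde{\mathbf Y};\mathbb X,k_{1:m}\mid\mathbf U)\le\max_{m\le j\le s}\Big[n'\{\tilde I(V(j/s))-\tilde I(V(m/s))\}-(j-m)\log\frac ps\Big]+o(n).$$

*Proof.* By symmetry, fix the true positions. For $A\subset\mathcal M_0$, let $U_A=\sum_{k\in A}\beta_kX_k$, and let $L_A$ be the density of $\tilde{\mathbf Y}$ given $\mathbf U_A$. Put $A^\circ=\{k_1,\dots,k_m\}$.

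The mutual information is $E\log(\bar L/L_{A^\circ})$, where $\bar L$ averages the likelihood over a prior draw $\boldsymbol\beta'$ with the same $k_{1:m}$. Group these draws by $A=\mathrm{supp}\,\boldsymbol\beta'\cap\mathcal M_0$. Then $\bar L=\sum_A\pi_A\bar L_A$, where $\pi_A\le(s/p)^{|A|-m}$ and $\bar L_A$ is the average likelihood within the group.

The function $\bar L_A$ is a density in $\tilde{\mathbf Y}$ that does not involve the columns in $\mathcal M_0\setminus A$. Given all the other columns, the true density is $L_A$. Hence $E(\bar L_A/L_A)\le1$, and
$$E\log\sum_A\bar L_A/L_A\le s\log2=o(n).$$

Moreover, with $\ell$ defined for the link of $\tilde Y$,
$$\log\frac{\bar L}{L_{A^\circ}}\le\max_A\{\log\pi_A+\ell(U_A)\}-\ell(U)+\log\sum_A\frac{\bar L_A}{L_A}.$$
Apply Lemma 2, and use $\mathrm{Var}\,U_A\le V(|A|/s)$ and $E\ell(U)=n'\tilde I(V(m/s))$. ∎

The next lemma says that, beyond $(\mathbf Y,\mathbf U)$, the data reveal almost nothing about the scores. Its proof adds a weak side channel, a device also used by Luneau *et al.* (2020).

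**Lemma 4.** *If $\Xi$ is a function of $(k_{1:s},\mathbb X,\mathbf Y)$ taking $e^{o(n)}$ values, then*
$$E\,|E(\mathbf v\mid\mathcal F,\Xi)-\boldsymbol\psi|^2=o(n).$$

*Proof.* Fix $M$ and $\delta\le1/(2M)$, and put $\varepsilon_M=\|v-v^M\|_2$. Given everything else, draw independent signs $B_i$ with means $\delta v_i^M$.

The divergence between two laws on $\{-1,1\}$ with means $x,x'\in[-1/2,1/2]$ lies between $(x-x')^2/2$ and $4(x-x')^2/3$. For $\tilde Y=(Y,B)$ and $q<q'$, the upper bound gives
$$\begin{aligned}\tilde I(q')-\tilde I(q)&=I(q')-I(q)+\mathrm{MI}(B;U_{q'}\mid Y,U_q)\\&\le I(q')-I(q)+3\delta^2\{J(q')-J(q)+\varepsilon_M^2\}.\end{aligned}$$

Put $\Gamma=E\,|E(\mathbf v^M\mid\mathcal F,\Xi)-E(\mathbf v^M\mid\mathbf Y,\mathbf U)|^2$. The $B_i$ are independent given $(\mathbf Y,\mathbf U)$, so the lower bound gives
$$\begin{aligned}\delta^2\Gamma/2&\le\sum_i\mathrm{MI}(B_i;\mathcal F,\Xi\mid\mathbf Y,\mathbf U)\le\mathrm{MI}(\mathbf B;\mathcal F,\Xi\mid\mathbf Y,\mathbf U)\\&\le\mathrm{MI}(\tilde{\mathbf Y};\mathbb X,k_{1:m}\mid\mathbf U)+o(n).\end{aligned}$$

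By Lemma 3,
$$\frac{\alpha\delta^2}2\limsup\frac\Gamma n\le\max_{t\ge t_+}\big[\Psi(t)-\Psi(t_+)+3\alpha\delta^2\{J(V(t))-J(q_+)+\varepsilon_M^2\}\big].$$
Let $\delta\to0$ and use (S.4) to obtain $\limsup\Gamma/n\le6\varepsilon_M^2$. Removing the truncation changes $(\Gamma/n)^{1/2}$ by at most $2\varepsilon_M$. Let $M\to\infty$. ∎

**Proof of Theorem 1.** Write $\gamma=\gamma(J(q_+))$, and let $D$ consist of the first $\lfloor p^{\gamma-\eta}\rfloor$ predictors in the ranking. Choose $\kappa\in(1-\gamma,1-\gamma+\eta/2)$, and put $\tau=(2\kappa\log p)^{1/2}$. Let $\mathbf e=\boldsymbol\psi/|\boldsymbol\psi|$, or a fixed unit vector if $\boldsymbol\psi=0$.

*Step 1: some weak active predictor has a small conditional score.* Put $\mathbf W=\mathbf Z-\mathbf U$ and $\sigma^2=1-V(m/s)$. Given $(\mathbf Y,\mathbf U,\mathbf W)$, Gaussian conditioning gives the joint representation
$$\mathbf e^TX_{\cdot k_j}=w_j\frac{\mathbf e^T\mathbf W}{\sigma^2}+\zeta_j-\frac{w_j}{\sigma^2}\sum_{l>m}w_l\zeta_l,\qquad j>m,$$
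with independent standard normal $\zeta_j$. Uniformly over $j\in\mathcal W$, we have $sw_j^2\to a$ and $w_j^2/\sigma^2=O(1/|\mathcal W|)\to0$. The last term is therefore $o_P(1)$.

By (S.3), $\mathbf e^T\mathbf W/\sigma^2$ has mean $|\boldsymbol\psi|$ given $(\mathbf Y,\mathbf U)$. Its conditional variance is at most
$$\sigma^{-4}E(\max_iW_i^2\mid\mathbf Y,\mathbf U)=O_P(\sigma^{-2}\log n).$$
The first term is thus $w_j|\boldsymbol\psi|+o_P(\sqrt{\log p})$. The $\psi_i^2$ are uniformly integrable, so $|\boldsymbol\psi|^2/n\to J(q_+)$ in probability. Since $|\mathcal W|=p^{\theta+o(1)}$,
$$\min_{j\in\mathcal W}\frac{\mathbf e^TX_{\cdot k_j}}{\sqrt{2\log p}}\ \xrightarrow{P}\ \sqrt{\alpha aJ(q_+)/2}-\sqrt\theta<\sqrt\kappa .$$

Let $j^*$ be the smallest $j\in\mathcal W$ with $\mathbf e^TX_{\cdot k_j}\le\tau$. Put $K=k_{j^*}$ and $\Xi=(j^*,K)$, with $\Xi=0$ if there is no such $j$. Then $\Pr(\Xi=0)\to0$. Also, $\Xi$ takes at most $sp+1=e^{o(n)}$ values, because $s\to\infty$.

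*Step 2: its column is close to a conditioned normal vector.* Let $\mathcal H$ be generated by $\Xi$, $k_{1:m}$, $\mathbf Y$, the columns other than $K$, and the randomization of the procedure. The vectors $\boldsymbol\psi$ and $\mathbf e$ are $\mathcal H$-measurable.

On $\{\Xi=(j,k)\}$, the conditional law $P_{\mathcal H}$ of $X_{\cdot k}$ has density proportional to $e^{-|\mathbf x|^2/2}1(\mathbf e^T\mathbf x\le\tau)\Lambda(\mathbf x)$, where
$$\Lambda(\mathbf x)=\sum_{\mathcal C}\prod_if\Big(Y_i\ \Big|\ w_jx_i+\sum_{l\ne j}w_lX_{ik_l}\Big).$$
The set $\mathcal C$ consists of the placements that have the given $k_{1:m}$, have $k_j=k$, and satisfy $\mathbf e^TX_{\cdot k_l}>\tau$ for all $l\in\mathcal W$ with $l<j$. This finite set does not depend on $\mathbf x$.

At $\mathbf x=X_{\cdot k}$, the summands are proportional to the posterior probabilities of the placements given $(\mathcal F,\Xi)$. Therefore
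$$\nabla\log\Lambda(X_{\cdot k})=w_jE(\mathbf v\mid\mathcal F,\Xi).$$

Let $\pi$ be the normal law with mean $w_j\boldsymbol\psi$ and identity covariance, conditioned on $\mathbf e^T\mathbf x\le\tau$. By (LS) and Lemma 4,
$$E\{\mathrm{KL}(P_{\mathcal H},\pi)1(\Xi\ne0)\}\le O(1/s)\,E\,|E(\mathbf v\mid\mathcal F,\Xi)-\boldsymbol\psi|^2=o(\log p). \tag{S.5}$$

*Step 3: comparison with an inactive column.* Put $\mu=w_j|\boldsymbol\psi|$, which is at most $\log p$ with probability tending to one. The density of $\pi$ relative to the standard normal law is at most
$$\frac{e^{\mu\tau-\mu^2/2}}{\Phi(\tau-\mu)}\le3(1+\mu)e^{\tau^2/2}=3(1+\mu)p^\kappa .$$
Here we used $\Phi(-x)\ge e^{-x^2/2}/\{\sqrt{2\pi}(1+x)\}$ for $x\ge0$.

Let $D^\circ$ be the list obtained after replacing column $K$ by a fresh standard normal vector. Condition on $\mathbf Y$ and on the values of the active columns listed in the order $1,\dots,s$, which together determine $j^*$. Condition also on the positions $k_l$ for $l\ne j^*$.

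Then $K$ is uniform over the remaining $p-s+1$ positions. In the modified data, all these positions hold independent standard normal columns, whatever the value of $K$. Thus $D^\circ$ is conditionally independent of $K$, and
$$\Pr(\Xi\ne0,\ K\in D^\circ)\le p^{\gamma-\eta}/(p-s+1).$$

Apply (DV) to $\lambda1(K\in D)$, viewed as a function of column $K$, with $\lambda=(\eta/4)\log p$. This gives
$$\lambda\Pr(K\in D\mid\mathcal H)\le\mathrm{KL}(P_{\mathcal H},\pi)+3(1+\mu)p^{\kappa+\eta/4}\Pr(K\in D^\circ\mid\mathcal H).$$
Integrate over $\{\Xi\ne0,\ \mu\le\log p\}$ and use (S.5). We conclude that
$$\Pr(\mathcal M_0\subset D)\le o(1)+p^{\kappa+\gamma-1-3\eta/4+o(1)}\to0.\qquad∎$$

**Proof of Theorem 4(1).** We use an area argument of the kind in Reeves *et al.* (2019). Let
$$b_i=\mathrm{MI}(Y_i;\mathbf X_{1:i},Y_{1:i-1},k_{1:m}\mid U_i).$$
By exchangeability, $b_i$ is nondecreasing in $i$. By the chain rule, $\sum_{i\le n'}b_i$ is the left side of Lemma 3 with $\tilde Y=Y$. Taking $n'=\lceil(1+\delta)n\rceil$ gives
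$$\alpha\delta\limsup b_{n+2}\le\max_{t\ge t_+}\big[\Psi(t)-\Psi(t_+)+\alpha\delta\{I(V(t))-I(q_+)\}\big].$$
By (S.4), $b_{n+1}+b_{n+2}\to0$.

This sum is the expected divergence between two conditional laws of $(Y_{n+1},Y_{n+2})$. The first conditions on the training data, $k_{1:m}$ and both new covariate vectors. The second conditions only on $(U_{n+1},U_{n+2})$. By Pinsker's inequality,
$$E\{\mathrm{sgn}(\widehat S_{n+1}-\widehat S_{n+2})\,\mathrm{sgn}(Y_{n+1}-Y_{n+2})\}\le E\big|E\{\mathrm{sgn}(Y_{n+1}-Y_{n+2})\mid U_{n+1},U_{n+2}\}\big|+o(1).$$
The left side equals $\{2EC(\widehat S)-1\}\Pr(Y_1\ne Y_2)$. Now apply (S.2) and the continuity of $c$. ∎

### S3. Proof of Theorem 2

Let $\mathbf e$ be the unit vector proportional to $(\widehat G_i)$. Then $\mathbf e^T\mathbf Z/\sqrt n\to\rho$ in probability. The vectors $\mathbf X_i-\Sigma\boldsymbol\beta Z_i$ are independent of $(\mathbf Z,\mathbf Y)$. Adding and subtracting $\Sigma\boldsymbol\beta$ times an independent standard normal variable gives
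$$T_k=\{\rho+o_P(1)\}\sqrt n\,(\Sigma\boldsymbol\beta)_k+\zeta_k,\qquad\boldsymbol\zeta\sim N(0,\Sigma), \tag{S.6}$$
with the same $o_P(1)$ term for all $k$. Here $(\Sigma\boldsymbol\beta)_k$ equals $\beta_k$ on $\mathcal M_0$ and vanishes outside $N(\mathcal M_0)$.

On $\mathcal M_0$ the $\zeta_k$ are independent. Every active coefficient has $\beta_k^2\ge a/s$, and $p^{\theta+o(1)}$ of them have $s\beta_k^2\to a$. Normal tail bounds therefore give
$$\min_{k\in\mathcal M_0}T_k^2/(2\log p)\xrightarrow{P}1-\gamma(\rho^2).$$

For $0<\kappa<1$, the number of $k\notin N(\mathcal M_0)$ with $\zeta_k^2>2\kappa\log p$ is $p^{1-\kappa+o_P(1)}$. The upper bound is Markov's inequality. For the lower bound, use binomial concentration on $p^{1-o(1)}$ mutually nonadjacent indices. Since $\mathrm{MMS}\ge s$ and $|N(\mathcal M_0)|\le\Delta s=p^{\theta+o(1)}$, the result follows. ∎

### S4. Proofs of Theorem 3 and Theorem 4(2)

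Call a deterministic subset of $\mathcal Z$ *small* if it has $e^{o(n)}$ elements. Let $r(\mathbf z)=\mathrm{corr}(\mathbf X^T\mathbf z,Z)$, with $r(\mathbf z)=0$ if the score is degenerate. Let $F$ be the distribution function of $Y$, and put
$$O_r=\big(F(Y),\ \Phi(rZ+\sqrt{1-r^2}\,Z')\big),$$
where $Z'$ is an independent standard normal variable. Note that $F(Y)$ determines $Y$ almost surely.

For continuous $g$ on $[0,1]^2$, write $g_i(\mathbf z)=g(y_i,u_i(\mathbf z))$. Uniformly over the nondegenerate scores in a small family,
$$\frac1n\sum_ig_i(\mathbf z)=Eg(O_{r(\mathbf z)})+o_P(1),\qquad\frac1n\sum_ig_i(\mathbf z)v_i=E\{g(O_{r(\mathbf z)})v\}+o_P(1). \tag{S.7}$$
Indeed, the Dvoretzky–Kiefer–Wolfowitz inequality, a union bound and $H\to\infty$ let us replace the slices by population distribution functions. Hoeffding's inequality and a union bound then apply after truncating $v$. Degenerate scores are also covered if $g$ depends only on its first argument.

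**Lemma 5.** *Let $\widehat{\mathbf z}\in\mathcal Z$ and $\mathcal R\supset N(\mathrm{supp}\,\widehat{\mathbf z})$ be any data-dependent vector and set such that:*

*(a) $\widehat{\mathbf z}$ lies in a small family with probability tending to one;*

*(b) $r^2(\widehat{\mathbf z})\ge q-o_P(1)$;*

*(c) for each $k$, there is a function $\widehat{\mathbf z}^{(k)}$ of $\mathbf Y$ and the columns outside $N(k)$ that equals $\widehat{\mathbf z}$ whenever $k\notin\mathcal R$.*

*Let $\tau^2\sim2\kappa\log p$ with $\kappa>0$, and let $0<J_0<J(q)$. Then:*

*(1) For each $\eta>0$, at most $p^{1-\kappa+\eta}+o_P(\Delta s)$ indices outside $\mathcal R\cup N(\mathcal M_0)$ have $R_k(\widehat{\mathbf z})\ge\tau$.*

*(2) There is an event $\mathcal E$ with $\Pr(\mathcal E)\to1$ such that, for every $k\in\mathcal M_0$,*
$$\Pr\{\mathcal E,\ k\notin\mathcal R,\ R_k(\widehat{\mathbf z})<\tau\}\le\exp\big\{-(|\beta_k|\sqrt{nJ_0}-\tau)_+^2/2\big\}.$$

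*(3) For each $\eta>0$, ranking $\mathcal R$ first and the rest by $R_k(\widehat{\mathbf z})$ gives*
$$\mathrm{MMS}\le|\mathcal R|+\{1+o_P(1)\}\Delta s+p^{\gamma(J(q))+\eta}.$$

*Proof.* (1) Fix $\mathbf z$. The columns outside $N(\mathcal M_0\cup\mathrm{supp}\,\mathbf z)$ are jointly independent of $(\mathbf Y,\mathbb X\mathbf z)$. Color them with $\Delta$ colors so that the columns of each color are mutually independent.

Given the table, each $R_k^2(\mathbf z)$ is chi-squared with at most $H^2=o(\log p)$ degrees of freedom. It exceeds $\tau^2$ with probability at most $p^{-\kappa+o(1)}$. Fix $\delta>0$ and put $x=p^{1-\kappa+\eta/2}+\delta s$. For large $p$, the probability of at least $x$ exceedances within one color is at most
$$(p^{1-\kappa+o(1)}/x)^x\le p^{-\eta\delta s/3}.$$
This is exponentially small in $n$. Take a union bound over the colors and the small family, and note that $\delta$ is arbitrary.

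(2) Choose $q'<q$ with $J(q')>J_0$, or take $q'=0$ if $q=0$. For $r^2\ge q'$, the variable $E(v\mid O_r)$ has squared norm $J(r^2)>J_0$. Approximation in $L^2$ gives a continuous $g$ with
$$Eg^2(O_r)<1-\delta,\qquad E\{g(O_r)v\}>\sqrt{J_0}+\delta \tag{S.8}$$
for some $\delta>0$. At $r=0$, take $g$ to depend only on its first argument. Both expectations are continuous in $r$. By compactness, one $\delta$ and finitely many functions suffice. Fix an assignment of these functions to the values of $r$, using the zero function when $r^2<q'$.

For $k\in\mathcal M_0$, let $E_k$ denote expectation given $\mathbf Y$ and the columns outside $N(k)$. Under this conditioning the $X_{ik}$ are independent over $i$, and each has its law given $(Y_i,Z_i-\beta_kX_{ik})$. By (S.3),
$$E_kX_{ik}=\beta_kE_kv_i,\qquad \|E_kv_i-v_i\|_2^2=J(1)-J(1-\beta_k^2).$$
The last quantity tends to zero uniformly in $k$, since $\beta_k^2\le V(1/s)\to0$. Likewise $\|E_kX_{ik}^2-1\|_2\to0$ uniformly, by (S.1), because the relevant mutual information is $I(1)-I(1-\beta_k^2)$.

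Chebyshev's inequality and a union bound over $s=o(n)$ indices now give, uniformly over $k\in\mathcal M_0$,
$$\sum_i|E_kv_i-v_i|=o_P(n),\qquad\sum_i|E_kX_{ik}^2-1|=o_P(n),\qquad\sum_iE_k(|X_{ik}|^3e^{|X_{ik}|})\le C_1n,$$
the last with probability tending to one for an absolute constant $C_1$.

Let $\mathbf g$ have entries $g_i(\widehat{\mathbf z}^{(k)})$, using the function assigned to $r(\widehat{\mathbf z}^{(k)})$. This vector is fixed under $E_k$. By (a)–(c), (S.7) and (S.8), there is an event $\mathcal E$, with probability tending to one, such that on $\mathcal E\cap\{k\notin\mathcal R\}$ the third-moment bound holds and
$$|\mathbf g|^2\le n,\qquad\sum_ig_iE_kv_i\ge n\sqrt{J_0},\qquad\sum_ig_i^2E_kX_{ik}^2\le(1-\delta/2)n .$$

These four inequalities involve only the conditioning variables. Whenever they hold, Taylor's formula gives, for large $n$ and $0\le\lambda\le|\beta_k|\sqrt{J_0}$,
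$$\log E_k\exp\{-\lambda\,\mathrm{sgn}(\beta_k)\mathbf g^TX_{\cdot k}\}\le-\lambda|\beta_k|n\sqrt{J_0}+\lambda^2n/2 .$$
The cubic remainder is absorbed because $\lambda\to0$ uniformly.

On $\mathcal E\cap\{k\notin\mathcal R\}$, the vector $\mathbf g$ is constant on cells, so $R_k(\widehat{\mathbf z})\ge|\mathbf g^TX_{\cdot k}|/\sqrt n$. Chernoff's bound with $\lambda=(|\beta_k|\sqrt{J_0}-\tau/\sqrt n)_+$ proves (2).

(3) If $\gamma(J(q))=1$, there is nothing to prove. Otherwise choose $J_0<J(q)$ and $\kappa>0$ with
$$1-\gamma(J(q))-\eta/2<\kappa<1-\gamma(J_0).$$
Since $\beta_k^2\ge a/s$, the bounds in (2) sum to at most
$$p^{\theta-(\sqrt{\alpha aJ_0/2}-\sqrt\kappa)^2+o(1)}\to0.$$
Thus, with probability tending to one, every active predictor lies in $\mathcal R$ or has utility at least $\tau$. Apply (1) with $\eta/2$. ∎

**Proof of Theorem 3.** Let $\Psi_\epsilon(t)=\Psi(t)-\epsilon(1-\theta)t$, and let $t_\epsilon$ be its smallest maximizer. Every limit point of $t_\epsilon$ as $\epsilon\to0$ maximizes $\Psi$, so $\liminf t_\epsilon\ge t_-$.

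We verify the conditions of Lemma 5 for the maximizer of (3.1), with $\mathcal R=N(\mathrm{supp}\,\widehat{\mathbf z})$ and $q=V(t_\epsilon)$. Condition (c) holds with $\widehat{\mathbf z}^{(k)}$ the maximizer among vectors that vanish on $N(k)$.

*An upper bound on the criterion.* Suppose that $U$ is a component and that $Z-U$ is independent of $(U,\mathbf X^T\mathbf z)$. Weighting by $e^{-\ell(U)}$ makes $\mathbf Y$ independent of $\mathbb X\mathbf z$. Under independence, and given its margins, a table with mutual information $\widehat I$ has probability at most $(n+1)^He^{-n\widehat I}$, by the usual bounds on multinomial coefficients. There are at most $(n+1)^{H^2}$ tables. Hence
$$E\exp\{n\widehat I(\mathbf z)-\ell(U)\}\le(n+1)^{H^2+H}=e^{o(n)}. \tag{S.9}$$

Let $A(\mathbf z)=\mathcal M_0\cap N(\mathrm{supp}\,\mathbf z)$. Then (S.9) applies with $U=U_{A(\mathbf z)}$. Let $m_1(\mathbf z)$ and $m_0(\mathbf z)$ count the nonzero entries of $\mathbf z$ inside and outside $N(\mathcal M_0)$. By disjointness, $m_1\ge|A|$. Put
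$$\Omega(\mathbf z)=m_1\log(2H\Delta)+(1+\epsilon/2)m_0\log(p/n).$$
Then
$$\sum_{\mathbf z\in\mathcal Z}e^{-\Omega(\mathbf z)}\le(1+1/\Delta)^{\Delta s}\{1+2H(n/p)^{1+\epsilon/2}\}^p=e^{o(n)}. \tag{S.10}$$

By (S.9), (S.10), Markov's inequality and Lemma 2,
$$n\widehat I(\mathbf z)\le nI(V(|A(\mathbf z)|/s))+\Omega(\mathbf z)+o_P(n)$$
uniformly over $\mathcal Z$. Since $\log(2H\Delta)=o(\log p)$, there is a constant $c_\epsilon>0$ such that, again uniformly,
$$\frac{Q(\mathbf z)}{s\log p}\le\Psi_\epsilon\Big(\frac{|A(\mathbf z)|}s\Big)-c_\epsilon\frac{\|\mathbf z\|_0-|A(\mathbf z)|}s+o_P(1). \tag{S.11}$$

*A lower bound on its maximum.* We claim that
$$Q(\widehat{\mathbf z})/(s\log p)\ge\max\Psi_\epsilon-o_P(1). \tag{S.12}$$
If $t_\epsilon=0$, this follows from $Q(\mathbf 0)=0$.

Otherwise, define $\mathbf z^*$ on the $\lfloor t_\epsilon s\rfloor$ strongest predictors by rounding $\sqrt{Hs}\,\beta_k$ and truncating at $\pm H$. On these coordinates, the squared distance from $\mathbf z^*/\sqrt{Hs}$ to $\boldsymbol\beta$ is at most $1/H+V(1/H)\to0$. Thus $r(\mathbf z^*)\to V(t_\epsilon)^{1/2}$. By (S.7) and lower semicontinuity, $\widehat I(\mathbf z^*)\ge I(V(t_\epsilon))-o_P(1)$. This proves (S.12).

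*Conclusion.* Put $\widehat t=|A(\widehat{\mathbf z})|/s$. Comparing (S.11) with (S.12) gives
$$\widehat t\ge t_\epsilon-o_P(1),\qquad\|\widehat{\mathbf z}\|_0=\widehat ts+o_P(s).$$
In particular, $m_0(\widehat{\mathbf z})=o_P(s)$ and $\Omega(\widehat{\mathbf z})=o_P(n)$. By (S.10), the family $\{\Omega\le\delta_nn\}$ is small for every sequence $\delta_n\to0$. Choosing a sequence that decreases slowly enough gives (a).

On this family, apply (S.9) and Lemma 2 again, now with $U=E(Z\mid\mathbf X^T\mathbf z)$. We obtain $\widehat I(\widehat{\mathbf z})\le I(r^2(\widehat{\mathbf z}))+o_P(1)$. Combining this with (S.12) and $\max\Psi_\epsilon\ge\Psi_\epsilon(\widehat t)$ yields
$$I(r^2(\widehat{\mathbf z}))\ge I(V(\widehat t))-o_P(1).$$
Since $I'\ge\rho^2/2>0$, condition (b) follows.

Finally, $|\mathcal R|\le\{1+o_P(1)\}\Delta s$. Apply Lemma 5(3) with $\eta/2$, taking $\epsilon$ so small that $\gamma(J(V(t_\epsilon)))\le\gamma(J(q_-))+\eta/2$. ∎

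**Proof of Theorem 4(2).** The average over pairs of $\mathrm{sgn}(Y_i-Y_j)\,\mathrm{sgn}\{(\mathbf X_i-\mathbf X_j)^T\mathbf z\}$ has expectation
$$\mathrm{sgn}(r(\mathbf z))\{2c(r^2(\mathbf z))-1\}\Pr(Y_1\ne Y_2).$$
By Hoeffding's inequality for U-statistics, its deviation from this value is $o_P(1)$ uniformly over a small family. The chosen sign therefore gives
$$C(\widehat S)\ge c(r^2(\widehat{\mathbf z}))-o_P(1)\ge c(V(t_\epsilon))-o_P(1).$$
The claim follows from $\liminf_{\epsilon\to0}t_\epsilon\ge t_-$. ∎

### S5. Proofs of Theorem 5 and the Corollaries

**Proof of Theorem 5.** If $\bar t=0$, take $L=0$ and apply Lemma 5 with $\widehat{\mathbf z}=\mathbf 0$ and $\mathcal R=\emptyset$.

Otherwise, fix $0<t<\bar t$. The function $x\mapsto\alpha J(V(x))V'(x+)/2$ is lower semicontinuous and exceeds $1-\theta$ on $[0,t]$. Also, $J\circ V$ is uniformly continuous and bounded away from zero. We can therefore choose $\epsilon$ and $L$ so that, with $x_l=lt/L$,
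$$\alpha J(V(x_l))V'(x_{l+1}+)/2>(1+\epsilon)(1-\theta),\qquad0\le l<L. \tag{S.13}$$

We show by induction that $A_l$ contains $o_P(s)$ inactive predictors and all but $o_P(s)$ of the $\lfloor x_ls\rfloor$ strongest active ones. This is clear for $l=0$. Suppose that it holds for $l$. We check the conditions of Lemma 5 for $\mathbf z(A_l)$, with $\mathcal R=A_l$ and $q=V(x_l)$.

Condition (a) holds by counting. For (c), run the algorithm with column $k$ ignored and the same thresholds. If $k\notin A_l$, the first $l$ rounds are unchanged.

For (b), equation (S.6) gives
$$\sum_{k\in\mathcal M_0}\big\{\omega_k/(\rho\sqrt{\alpha Hs})-\beta_k\big\}^2=o_P(1).$$
Indeed, noise contributes $O_P(s/n)$, rounding contributes $O(1/H)$, and truncation contributes $O\{V(O(1/H))\}$. With probability tending to one, every inactive predictor has $|T_k|\le2\sqrt{\log p}$, so $\sum_{k\in A_l\setminus\mathcal M_0}\omega_k^2=o_P(Hs)$.

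Thus $\mathbf z(A_l)/(\rho\sqrt{\alpha Hs})$ is within $o_P(1)$ of the restriction of $\boldsymbol\beta$ to $A_l$. By continuity of $V$, that restriction has squared norm at least $V(x_l)-o_P(1)$. This proves (b).

Now apply Lemma 5 with $\kappa=(1+\epsilon)(1-\theta)$. Since $1-\kappa<\theta$, part (1) shows that only $o_P(s)$ inactive predictors are added. Each of the $\lfloor x_{l+1}s\rfloor$ strongest predictors has $\beta_k^2\ge V'(x_{l+1}+)/s$. By (S.13) and part (2), each is missed with probability $o(1)$, uniformly. Markov's inequality completes the induction.

Conditions (a)–(c) hold at $l=L$ by the same verification. Apply Lemma 5(3), with $t$ chosen close to $\bar t$. ∎

**Proofs of Corollaries 1 and 2.** Suppose that $t_+<1$. Then $\Psi(1)<\Psi(t_+)$, and Lemma 1 gives
$$(1-\theta)(1-t_+)>\alpha\{I(1)-I(q_+)\}\ge\alpha J(q_+)\,a(1-t_+)/2 .$$
Hence
$$\gamma(J(q_+))>\theta\quad\text{whenever }t_+<1. \tag{S.14}$$

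If $\alpha<\alpha_0$, then $t_+=0$. Corollary 1 follows from (S.14), Theorems 1 and 2, Lemma 5 with $\widehat{\mathbf z}=\mathbf 0$, and the equality case in Lemma 1. For binary $Y$, all centered functions of $Y$ are proportional.

If $\alpha<\alpha_2$, then either $t_+<1$ or $\gamma(J(1))>\theta$. In both cases $\gamma(J(q_+))>\theta$, and Theorem 1 gives the first part of Corollary 2 because $n=p^{\theta+o(1)}$.

If $\alpha>\alpha_2$, then $t_-=1$ and $\gamma(J(1))<\theta$. Theorem 3 gives $\mathrm{MMS}\le4\Delta s$ with probability tending to one, and $\Delta s=o(n)$. ∎
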